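# How Much AUC Is in the Class Means? Sharp Limits under Log-Concave Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic proximal algorithm SPAM (Natole, Ying & Lyu, 2018) takes the two class means as given and converges to the minimizer of a penalized square loss. We ask how close to the best linear AUC such information can bring any linear scorer. Suppose that the features are isotropic and log-concave, the labels are arbitrary with a fixed positive fraction $p\le 1/2$, and the best linear AUC is at least $1-\delta$ for a sufficiently small $\delta$. Given the class means and $T$ unlabeled points in $\mathbb R^d$, the minimax AUC regret is $\Theta(\delta^2\log^2(1/\delta)+\min\{1,d/T\})$. An algorithm with $O(d)$ space and time per step attains it. Class moments of any fixed order do not improve the order of the first term. For standard Gaussian features, the minimax regret given such moments is $(1+o(1))\frac{1-p}{p}\delta^2\log(1/\delta)$. Even with access to labels, polynomial statistical query algorithms that output a linear scorer have worst-case regret $\Omega(\delta^2)$ in high dimension.

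## 1. Introduction

The area under the ROC curve (AUC) is the probability that a positive example is scored above a negative one. Scalable methods usually optimize a pairwise square loss in its place (Gao et al., 2013; Ying et al., 2016). Natole et al. (2018) noticed that if the class means are known, a single example gives an unbiased gradient of this loss. For bounded data and a strongly convex penalty, their algorithm SPAM approaches the penalized minimizer at the rate $O(\log T/T)$ in squared distance. Other work obtains similar rates without known means or a strongly convex penalty (Liu et al., 2018; Lei & Ying, 2021).

These rates concern the surrogate. The square loss is consistent for AUC over all measurable scorers (Gao & Zhou, 2015), but that does not compare its best linear scorer with the best linear AUC. The limit of SPAM depends on the data only through two moments of each class. Faster convergence, another penalty or a polynomial loss of higher degree cannot recover information that the moments do not contain.

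We determine how much they contain when the features are isotropic and log-concave, the class proportion is fixed, and the best linear scorer misranks at most a small fraction $\delta$ of the pairs. Nothing else is assumed about the labels. Regret means the shortfall from the best linear AUC.

- **The means suffice to second order.** One convex program, which sees the labels only through the class means, has regret $O(\delta^2\log^2(1/\delta))$. Solving it on $T$ unlabeled points adds $O(d/T)$ (Theorems 2 and 3). In contrast, SPAM with any elastic net penalty can have constant regret when $\delta=0$ (Proposition 1).
- **Both terms are optimal.** The first cannot be improved even if the feature distribution and the class moments up to any fixed order are known. For Gaussian features we find the exact leading constant, and with balanced classes the ridge minimizer targeted by SPAM attains it (Theorems 4 and 5).
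- **Labels do not improve the exponent for statistical query algorithms.** Polynomially many queries of inverse-polynomial tolerance leave a linear scorer with regret $\Omega(\delta^2)$ in high dimension (Theorem 6).

To our knowledge, no earlier result shows that a convex method has AUC error $(1+o(1))$ times the linear optimum, as that optimum tends to zero, under arbitrary labels.

Section 2 presents the program and the algorithm. Section 3 proves the upper bounds, Section 4 gives the example and the lower bounds, and Section 5 concludes.

## 2. Formulation and Algorithm

Let $(x,y)$ and $(x',y')$ be independent examples in $\mathbb R^d\times\{\pm1\}$, with $d\ge2$. Assume that $x$ has a density, mean zero and finite variance. Put
$$Y=\mathbb I_{[y=1]},\qquad p=\mathbb EY,\qquad q=1-p,\qquad m_\pm=\mathbb E[x\mid y=\pm1],\qquad \mu=m_+-m_-.$$
By symmetry we take $0<p\le1/2$. For $w\ne0$, define
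$$\mathrm{AUC}(w)=\Pr(w^\top x>w^\top x'\mid y=1,y'=-1),\qquad \mathrm{reg}(w)=\max_{v\ne0}\mathrm{AUC}(v)-\mathrm{AUC}(w).$$
We work with the scaled error $R(w)=pq(1-\mathrm{AUC}(w))$. For a penalty $\Omega$, the target of SPAM is
$$w_\Omega=\arg\min_w\Big\{pq\,\mathbb E\big[(1-w^\top(x-x'))^2\mid y=1,y'=-1\big]+\Omega(w)\Big\}.\tag{1}$$

### 2.1. Equivalent Formulation

Let $F_w$ be the distribution function of $w^\top x$, and let $\tau_w$ be its $q$-quantile. The rank $U_w=F_w(w^\top x)$ is uniform on $[0,1]$, and $h_w=\mathbb I_{[U_w>q]}$ marks the top fraction $p$ of the scores. In place of (1), we consider
$$\min_{w,b}\ L(w,b):=\mathbb E(w^\top x-b)_++pb\qquad\text{subject to } m_+^\top w=1.\tag{2}$$
We also write $J(w)=\mathbb E[(h_w-Y)w^\top x]=\mathbb E\big[|h_w-Y|\,|w^\top x-\tau_w|\big]$.

**Theorem 1.** *(i) For every $w\neq0$,*
$$R(w)=\mathbb E[(h_w-Y)(U_w-q)]=\mathbb E\big[|h_w-Y|\,|U_w-q|\big].\tag{3}$$
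*(ii) If $m_+\ne0$, then (2) has a solution $(w^*,b^*)$ with $b^*=\tau_{w^*}$. The direction $u=w^*/\|w^*\|$ satisfies*
$$\mathbb E[(h_u-Y)x]=\lambda m_+,\qquad \lambda=\min_{m_+^\top w>0}\frac{J(w)}{m_+^\top w},\qquad L(w^*,b^*)=p+\lambda.\tag{4}$$

*Proof.* Splitting according to $y'$ gives
$$\mathbb E[YU_w]=\Pr(y=1,\ w^\top x'<w^\top x)=p^2/2+pq\,\mathrm{AUC}(w).$$
Also $\mathbb E[h_wU_w]=p^2/2+pq$ and $\mathbb E[h_w-Y]=0$. The product in (3) is nonnegative, so (i) follows.

For fixed $w\neq0$, the function $L$ is minimized at $b=\tau_w$, with value $\mathbb E[h_ww^\top x]=J(w)+p\,m_+^\top w$. This value is continuous, positive and homogeneous of degree one in $w$. Hence the minimum in (2) is attained. Since $L$ is differentiable where $w\ne0$, Lagrange's condition says that $\mathbb E[h_ux]$ is a multiple of $m_+$. Taking the inner product with $w^*$ shows that the multiple is $p+\lambda$. □

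Part (i) is the classical rank-sum formula (see Hand & Till, 2001). Up to scaling, $J$ is the population form of the surrogate of Lyu & Ying (2018). The minimization over $b$ is the formula of Rockafellar & Uryasev (2000) for conditional value-at-risk.

### 2.2. Proposed Algorithm and Interpretation

Let $\mathcal W=\{(w,b):m_+^\top w=1,\ \|(w,b)\|\le10/\sqrt p\}$. This is a ball inside a hyperplane, so the projection $\Pi_{\mathcal W}$ costs $O(d)$.

> **Algorithm 1.** Ranking from the class means
>
> Input: $p$, $m_+$ and step sizes $\eta_t$. Set $(w_1,b_1)=(m_+/\|m_+\|^2,0)$.
>
> For $t=1,\dots,T$:
> 1. Receive an unlabeled point $x_t$ and set $I_t=\mathbb I_{[w_t^\top x_t>b_t]}$.
> 2. Set $(w_{t+1},b_{t+1})=\Pi_{\mathcal W}\big(w_t-\eta_tI_tx_t,\ b_t-\eta_t(p-I_t)\big)$.
>
> Output $w_{T+1}$.

The algorithm uses the side information of SPAM, has the same order of cost, and reads no labels.

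To see why it works, consider the residual $h_u-Y$. By (3), most of its mass may lie near the threshold, where errors are cheap. There a small rotation of $u$ changes the ranks by an almost affine function of $x$, and by (4) the residual is almost orthogonal to affine functions. Away from the threshold, the residual has mass $O(\delta)$. A rotation by $\theta$ should therefore gain about $\theta\delta$, up to a logarithm, and lose about $\theta^2$. Lemma 3 makes this precise.

**More related work:** Given the feature distribution, the class means are the Chow parameters of the labels. They determine a halfspace (Chow, 1961), and robust versions of this fact are known for classification error (De et al., 2014; Diakonikolas et al., 2018). Quadrianto et al. (2009) also learn from class means and unlabeled data.

The closest guarantees concern the agnostic classification error, with optimum $\mathrm{opt}$, under log-concave features. Awasthi et al. (2017) obtain $O(\mathrm{opt})$ for homogeneous halfspaces, and Zheng (2026) treats affine halfspaces. Ji et al. (2022) obtain $O(\mathrm{opt}\log(1/\mathrm{opt}))$ from a warm start and a perceptron loss on a restricted domain, a program related to (2). Diakonikolas et al. (2020) show that monotone convex surrogates must lose this logarithmic factor. For AUC, we find that the logarithm affects only the second-order term. Our Theorem 4 borrows their idea of placing label noise in a distant tail.

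## 3. Convergence Analysis

We make two assumptions.

- (A1) The density of $x$ is log-concave, with mean zero and identity covariance.
- (A2) $\max_{w\neq0}\mathrm{AUC}(w)\ge1-\delta$.

Positive constants $c,C,\delta_0$ depend only on $p$, and $c,C$ may change from line to line. Let $\omega(r)=r\log(e/r)$, with $\omega(0)=0$. This function is increasing on $[0,1]$.

We use the following standard facts. Under (A1), orthogonal projections of $x$ are isotropic and log-concave, and a one-dimensional projection has density $f\le1$ (Lovász & Vempala, 2007). If $F$ is its distribution function, then $f\circ F^{-1}$ is concave (Bobkov, 1996). A two-dimensional projection has density at most $Ce^{-c\|\cdot\|}$ (Kim & Samworth, 2016). We call this last bound the envelope.

For any random variable $\nu\in[0,1]$ with mean $r$, any unit vector $e$ and any $w\ne 0$,
$$\mathbb E[\nu(1+|e^\top x|)]\le C\omega(r),\qquad \mathbb E[\nu|U_w-q|]\ge r^2/4.\tag{5}$$
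For the first bound, split at $|e^\top x|=C(1+\log(1/r))$ and use the envelope. For the second, a measure of mass $r$ and density at most one has the smallest absolute moment about $q$ when it fills an interval centered at $q$.

In the next three lemmas, $u$ and $e$ are arbitrary orthonormal vectors. We write $X=u^\top x$, $Z=e^\top x$, $\tau=\tau_u$ and $U=U_u$, and let $\varrho(s,z)$ be the density of $(X,Z)$. This density may be discontinuous. Part (iii) of the first lemma supplies the smoothness we need.

**Lemma 1.** *Under (A1), $|\tau|\le p^{-1/2}$ and the following hold.*

*(i) $c\min\{|X-\tau|,1\}\le|U-q|\le|X-\tau|$.*

*(ii) $\varrho\ge c$ on a disc $D$ with center $(\tau,z_0)$ and radius $r_0$, where $|z_0|\le C$ and $r_0>0$ depends only on $p$.*

*(iii) For all real $r$,*
$$\Delta(r):=\int|\varrho(\tau+r,z)-\varrho(\tau,z)|\,(1+|z|)^3\,dz\le C\min\{|r|,1\}.$$

*Proof.* Let $f$ and $F$ be the density and distribution function of $X$. Chebyshev's inequality gives the bound on $\tau$ and $\sup f\ge3/16$. For $|s-\tau|\le p/2$ we have $F(s)\in[p/2,1-p/2]$, so concavity of $f\circ F^{-1}$ gives $f(s)\ge c$. Together with $f\le1$, this proves (i).

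On each line $s=\tau\pm p/2$ we have $\int\varrho(s,z)\,dz\ge c$. By the envelope, for a small constant $\ell$ the interval $\{z:\varrho(s,z)>\ell\}$ carries at least half of this integral. It therefore has length at least $c$ and lies in $[-C,C]$. By log-concavity, $\varrho>\ell$ on the convex hull of the two intervals. This hull contains a disc as in (ii).

The envelope gives $\Delta\le C$, so in (iii) we may assume $0<|r|\le r_0/4$. Let $(s,s')$ be either ordering of $\tau$ and $\tau+r$. Choose $s''$ with $|s''-s|=r_0/2$ so that $s'$ lies between $s$ and $s''$. Then $(s'',z_0)\in D$. Put $\gamma=2|r|/r_0\le1/2$ and $H(z)=(1-\gamma)z+\gamma z_0$. Log-concavity and $\varrho\le C$ give
$$\varrho(s',H(z))\ge\varrho(s,z)^{1-\gamma}c^\gamma\ge(1-C\gamma)\varrho(s,z).$$
Consequently,
$$(\varrho(s,z)-\varrho(s',z))_+\le C\gamma\varrho(s,z)+|\varrho(s',H(z))-\varrho(s',z)|.$$
Integrate against $(1+|z|)^3$. The first term contributes at most $C\gamma$.

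For the second term, each level set $I_\ell=\{z:\varrho(s',z)>\ell\}$ is an interval in $[-\Lambda_\ell,\Lambda_\ell]$, where $\Lambda_\ell=C(1+|\log\ell|)$. It is empty for $\ell>C$. The symmetric difference of $I_\ell$ and $H^{-1}(I_\ell)$ has length at most $C\gamma\Lambda_\ell$ and lies in $[-C\Lambda_\ell,C\Lambda_\ell]$. Integrating over levels bounds the contribution by $C\gamma\int_0^C\Lambda_\ell^4\,d\ell\le C\gamma$. Adding the two orderings proves (iii). □

Let $\theta=\theta(w,u)\in[0,\pi]$ be the angle between $w$ and $u$, and put
$$Q(w)=\mathbb E[(h_w-h_u)(U_w-q)].$$
By (3), $Q(w)$ is the scaled error of $w$ when the labels are $h_u$. We choose $e$ so that $w$ lies in the span of $u$ and $e$. When $\theta\le\pi/4$, we rescale so that $w=u+ae$ with $a=\tan\theta$.

**Lemma 2.** *Under (A1), $c\theta^2\le Q(w)\le C\theta^2$.*

*Proof.* Take first moments over $D$, about its center, with respect to area. The moment of $h_u$ is $\frac23r_0^3u$, and that of $h_w$ is a nonnegative multiple of $w$. Hence $h_w\ne h_u$ on a part of $D$ with area at least $\frac23r_0^2\sin(\min\{\theta,\pi/2\})$. Thus $\mathbb E|h_w-h_u|\ge c\theta$, and (5) gives the lower bound.

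The upper bound is trivial for $\theta>\pi/4$. Otherwise,
$$Q(w)=\Pr\big(X>\tau\ge X',\ X-X'<a(Z'-Z)\big).\tag{6}$$
For given $(Z,Z')$, this event confines $(X,X')$ to a triangle of area $a^2(Z'-Z)_+^2/2$. The envelope then gives $Q(w)\le Ca^2$. □

The next lemma is the main estimate.

**Lemma 3.** *Assume (A1) and let $\xi=h_u-Y$. For every $w\ne0$,*
$$|R(w)-R(u)-Q(w)|\le C\theta\big(\|\mathbb E[\xi x]\|+\omega(R(u))\big)+C\theta^2R(u)^{1/4}.$$

*Proof.* Equations (3) and (5) give
$$R(w)-R(u)-Q(w)=\mathbb E[\xi(U_w-U)],\qquad \mathbb E|\xi|\le2\sqrt{R(u)}.\tag{7}$$
This settles the case $\theta>\pi/4$. For $w=u+ae$, the rank $U_w$ is the conditional probability, given $x$, that $X'\le X+a(Z-Z')$. Therefore
$$U_w-U=\int\!\!\int_0^{a(Z-z)}\varrho(X+s,z)\,ds\,dz.$$
Replacing $\varrho(X+s,z)$ by $\varrho(\tau,z)$ yields the affine function
$$V=a\int(Z-z)\varrho(\tau,z)\,dz.$$
Since $\mathbb E\xi=0$, we have $|\mathbb E[\xi V]|\le Ca\|\mathbb E[\xi x]\|$.

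Put $A=a(1+|Z|)$. On the domain of integration $|s|\le A(1+|z|)$, so
$$1\le\min\{1,(A/|s|)^3\}\,(1+|z|)^3.$$
Parts (iii) and (i) of Lemma 1 now give
$$|U_w-U-V|\le\int_{\mathbb R}\min\{1,(A/|s|)^3\}\,\Delta(X-\tau+s)\,ds\le CA|U-q|+CA^2.$$
Multiply by $|\xi|$ and take expectations. The variable $\nu=|\xi||U-q|$ has mean $R(u)$, so (5) bounds the first term by $Ca\,\omega(R(u))$. Cauchy–Schwarz and (7) bound the second by $Ca^2R(u)^{1/4}$. □

We can now bound the regret of program (2).

**Theorem 2.** *Assume (A1) and (A2) with $\delta\le\delta_0$. Then $m_+\neq0$. The direction $u$ of Theorem 1 satisfies $m_+^\top u\ge1/8$ and lies within angle $C\omega(\delta)$ of every AUC maximizer. For all $w\ne0$,*
$$\mathrm{reg}(w)\le C\big(\omega(\delta)^2+\theta(w,u)^2\big).$$
*In particular, $\mathrm{reg}(w^*)\le C\delta^2\log^2(e/\delta)$.*

*Proof.* Every unit vector $v$ satisfies
$$\mathbb E[h_vv^\top x]=\mathbb E[(h_v-p)(v^\top x-\tau_v)]\ge p\,\mathbb E|v^\top x-\tau_v|\ge p/4,\tag{8}$$
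because $v^\top x$ has density at most one. Now let $v$ be a unit AUC maximizer, so that $R(v)\le\delta$. Lemma 1(i) gives $|v^\top x-\tau_v|\le C|U_v-q|(1+|v^\top x|)$, and (5) then gives $J(v)\le C\omega(\delta)$.

For small $\delta_0$, (8) implies $p\,m_+^\top v\ge p/4-J(v)\ge p/8$. Thus $m_+\ne0$ and $\lambda\le C\omega(\delta)\le p$. Applying (4) and (8) to $u$ gives $m_+^\top u\ge1/8$. Since $\|m_+\|\le p^{-1/2}$, we also have
$$\|\mathbb E[\xi x]\|\le C\omega(\delta),\qquad R(u)\le J(u)=\lambda\,m_+^\top u\le C\omega(\delta).$$

For small $\delta_0$, the last term in Lemma 3 is therefore at most $Q(w)/2$. With $S=\omega(\delta)+\omega(R(u))$, Lemmas 2 and 3 give
$$c\theta^2-C\theta S\le R(w)-R(u)\le C\theta^2+C\theta S.\tag{9}$$
Taking $w=v$ shows that $\theta(v,u)\le CS$ and $R(u)-R(v)\le CS^2$.

So far we know $S\le C\delta\log^2(e/\delta)$. This gives $R(u)\le2\delta$ for small $\delta_0$, and hence the better bound $S\le C\omega(\delta)$. Adding $R(u)-R(v)\le CS^2$ to the right inequality in (9) finishes the proof. □

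Both AUC and (2) are invariant under invertible linear changes of the features. The bound on $\mathrm{reg}(w^*)$ therefore holds for every log-concave density after centering. Isotropy matters only for the speed of the algorithm.

**Theorem 3.** *Assume (A1) and (A2) with $\delta\le\delta_0$. There is $\kappa>0$, depending only on $p$, such that Algorithm 1 with $\eta_t=1/(\kappa(t+1))$ satisfies*
$$\mathbb E\,\mathrm{reg}(w_{T+1})\le C\big(\delta^2\log^2(e/\delta)+d/T\big).$$

*Proof.* Theorem 2 gives $\sqrt p\le\|w^*\|\le8$ and $|b^*|\le8/\sqrt p$, so $(w^*,b^*)\in\mathcal W$. We first show that on $\mathcal W$,
$$L(w,b)-L(w^*,b^*)\ge\kappa\|(w,b)-(w^*,b^*)\|^2.\tag{10}$$
Write $w=\alpha u+ae$ and $g=w^\top x-b=\alpha(X-\tau)+aZ+b'$, where $b'=\alpha\tau-b$. By (4), the left side of (10) equals $\mathbb E[g_+-h_ug]$. This is the expectation of $|g|$ over the region where $\mathbb I_{[g>0]}\ne h_u$.

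Put $\varepsilon=|a|+|b'|\le C$. On one of the two intervals $z_0\pm[r_0/4,r_0/2]$, the function $az+b'$ has constant sign and modulus at least $|az_0+b'|+|a|r_0/4\ge c\varepsilon$. Since $|\alpha|\le C$, the function $g$ keeps this sign and half this modulus on a rectangle in $D$ of width $c\varepsilon$ centered on the line $X=\tau$. On half of the rectangle its sign disagrees with $h_u$. The left side of (10) is thus at least $c\varepsilon^2$.

The constraint $m_+^\top w=1$ gives $|\alpha-\|w^*\||\le C|a|$. Also $b-b^*=(\alpha-\|w^*\|)\tau-b'$. Hence the distance in (10) is at most $C\varepsilon$, which proves (10).

The rest is the usual stochastic gradient recursion. The vector $(I_tx_t,p-I_t)$ is an unbiased gradient of $L$, with second moment at most $d+1$. Let $D_t=\mathbb E\|(w_t,b_t)-(w^*,b^*)\|^2$. Convexity, nonexpansiveness of the projection and (10) give
$$D_{t+1}\le(1-2\kappa\eta_t)D_t+(d+1)\eta_t^2.$$
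Multiplying by $t(t+1)$ and summing yields $D_{T+1}\le(d+1)/(\kappa^2(T+1))$. Finally, $\theta(w,u)\le\pi\|w-w^*\|/\|w^*\|$, and Theorem 2 applies. □

## 4. Examples and Lower Bounds

### 4.1. The Limit of SPAM

For isotropic $x$ and $p=1/2$, the two class covariances add up to $2I-\mu\mu^\top/2$. The loss in (1) then equals
$$\tfrac14-\tfrac12w^\top\mu+\tfrac12\|w\|^2+\tfrac18(w^\top\mu)^2.\tag{11}$$
With any ridge penalty, $w_\Omega$ is thus a positive multiple of $\mu$. The next example satisfies (A1), (A2) with $\delta=0$, and the boundedness assumption of Natole et al. (2018).

**Proposition 1.** *Let $x$ be uniform on $[-\sqrt3,\sqrt3]^2$ and $y=\mathrm{sign}(2x_1+x_2)$. For every $\Omega(w)=\frac\beta2\|w\|^2+\beta_1\|w\|_1$ with $\beta,\beta_1\ge0$, either $w_\Omega=0$ or $\mathrm{reg}(w_\Omega)\ge3/968$. Algorithm 1 has expected regret $O(1/T)$.*

*Proof.* Let $\bar x=x/\sqrt3$. Integration gives $\mathbb E[y\bar x]=(11,4)/24$, so $\mu$ is proportional to $(11,4)$. By (11), $(1+\beta)w_\Omega$ is the soft-thresholding of $s\mu$ at level $\beta_1$, where $s=\frac12-\frac14w_\Omega^\top\mu$. We have $s>0$, since $s\le0$ would imply $w_\Omega^\top\mu\le0$ and hence $s\ge1/2$. A nonzero $w_\Omega$ therefore lies in the first quadrant and has slope at most $4/11$.

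Its score is proportional to $S-a\bar x_2$, where $S=\bar x_1+\bar x_2/2$ and $a\ge3/22$. Hence
$$R(w_\Omega)=\Pr\big(S>0>S',\ S-S'<a(\bar x_2-\bar x_2')\big),$$
which increases with $a$. Given $\bar x_2$, the density of $S$ is $1/2$ on $[-1/2,1/2]$. At $a=3/22$ the probability is therefore $a^2/24$, and the regret is $a^2/6=3/968$. The last claim is Theorem 3. □

### 4.2. Rules Based on Class Moments

A *$k$-moment rule* is any possibly randomized procedure that outputs a nonzero $w$ from the exact distribution of $x$, the value of $p$, and all class-conditional moments of order at most $k$. This covers the population minimizer of any polynomial pairwise loss of degree at most $k$, with any penalty chosen from the same information. The target (1) is the case $k=2$.

**Theorem 4.** *Fix $k\ge1$ and $p\le1/2$. For a given distribution of $x$, let $\mathcal R_k(\delta)$ be the minimax expected regret of $k$-moment rules over all labelings with positive fraction $p$ that satisfy (A2). The following hold as $\delta\to0$, uniformly in $d\ge2$.*

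*(i) If $x\sim N(0,I_d)$, then*
$$\mathcal R_k(\delta)=(1+o(1))\,\frac qp\,\delta^2\log\frac1\delta,$$
*and the rule $w=\mu$ attains this.*

*(ii) If the second coordinate is replaced by an independent Laplace variable of unit variance, then*
$$\mathcal R_k(\delta)\ge(1-o(1))\,\frac q{4p}\,\delta^2\log^2\frac1\delta.$$

By (11), for balanced classes and Gaussian features the ridge target of SPAM is asymptotically minimax among these rules, constant included.

*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

*An expansion.* Suppose that $X=u^\top x$ is standard normal and independent of $Z=e^\top x$. Then
$$U_{u+ae}=\mathbb E_{Z'}\Phi(X+a(Z-Z'))=\Phi(X)+a\varphi(X)Z+O(a^2(1+Z^2)).$$
Since $\varphi$ is Lipschitz and $\mathbb E(Z'-Z)_+^2=1$, (6) gives $Q(u+ae)=\varphi(\tau)^2a^2/2+O(|a|^3)$. By (7) and Cauchy–Schwarz, for $|a|\le1$,
$$R(u+ae)-R(u)=aG+\frac{a^2}2\Big(\varphi(\tau)^2+O\big(|a|+R(u)^{1/4}\big)\Big),\qquad G=\mathbb E[\xi\varphi(X)Z].\tag{12}$$

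*Upper bound in (i).* Here $\mathbb E[h_ux]=\varphi(\tau)u$. So the direction in Theorem 1 is $u=\mu/\|\mu\|$, and $\mathbb E[\xi Z]=0$ for all $e\perp u$. By Theorem 2, $r:=R(u)\le(1+o(1))pq\delta$, and an AUC maximizer has the form $u+ae$ with $a=o(1)$. We may assume $r>0$.

The function $\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Its chords from $q$ therefore have slopes in $[-\varphi(\tau)/p,\ \varphi(\tau)/q]$. With $\nu=|\xi||U-q|$,
$$|G|=\big|\mathbb E[\xi(\varphi(X)-\varphi(\tau))Z]\big|\le\frac{\varphi(\tau)}p\,\mathbb E[\nu|Z|]\le\frac{\varphi(\tau)}p\,r\sqrt{2\log(2/r)}.$$
The last step optimizes Jensen's bound $\exp(s\mathbb E[\nu|Z|]/r)\le2e^{s^2/2}/r$ over $s>0$. Now (12) gives
$$R(u)-\min R\le(1+o(1))\frac{G^2}{2\varphi(\tau)^2}\le(1+o(1))\frac{r^2\log(2/r)}{p^2}.$$
Dividing by $pq$ gives the upper bound.

*Two auxiliary functions.* Now take $X=x_1$ and $Z=x_2$, and fix $\gamma\in(0,1)$. We construct $g_0,g_1$ on $\mathbb R$ with
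$$|g_1|\le|g_0|\le1,\qquad g_0(s)(s-\tau)\ge0,\qquad \mathbb Eg_0(X)=0,\qquad\mathbb E[g_1(X)X^j]=0\quad(0\le j\le k),$$
and
$$\big|\mathbb E[g_1(X)\varphi(X)]\big|\ge(1-\gamma)\frac{\varphi(\tau)}p\,\mathbb E\big[|g_0(X)|\,|\Phi(X)-q|\big]>0.\tag{13}$$

Take nodes $s_0=\tau$, $s_1=\Lambda>\tau$ and $s_j=j\Lambda'$ for $2\le j\le k+1$, where $\Lambda'>\Lambda$. Lagrange interpolation at $s_1$ from the other nodes gives weights $\alpha_j$, with $\alpha_1=1$, such that $\sum_j\alpha_jP(s_j)=0$ for every polynomial $P$ of degree at most $k$. As $\Lambda'\to\infty$, we have $\alpha_0\to-1$ and $\alpha_j\to0$ for $j\ge2$.

Put $\alpha_j'=|\alpha_j|$ for $j\ge1$ and $\alpha_0'=-\sum_{j\ge1}|\alpha_j|$. Since $\sum_j\alpha_j=0$, we have $|\alpha_0|\le|\alpha_0'|$. For small $\varepsilon>0$, set
$$g_1=\frac{c_0}\varphi\sum_j\alpha_j\mathbb I_{[s_j-\varepsilon,s_j]},\qquad g_0=\frac{c_0}\varphi\sum_j\alpha'_j\mathbb I_{[s_j-\varepsilon,s_j]},$$
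with $c_0>0$ small enough that $|g_0|\le1$. Translates of polynomials are polynomials, so all the conditions before (13) hold. As $\varepsilon\to0$ and then $\Lambda'\to\infty$, the ratio of the two expectations in (13) tends in modulus to $|\varphi(\Lambda)-\varphi(\tau)|/(\Phi(\Lambda)-q)$. This tends to $\varphi(\tau)/p$ as $\Lambda\to\infty$, so (13) can be arranged. None of these choices depends on $\delta$.

*Two labelings with equal moments.* Define
$$\Pr\nolimits_\pm(y=1\mid x)=\mathbb I_{[X>\tau]}-\tfrac12\big(g_0(X)\pm g_1(X)\,\mathrm{sign}\,Z\big)\,\mathbb I_{[|Z|>N]}.$$
These are valid probabilities with mean $p$. Their difference is orthogonal to all polynomials of degree at most $k$, so a $k$-moment rule cannot distinguish them. Under both labelings, the first coordinate vector $e_1$ has scaled error
$$r=\tfrac12\mathbb E\big[|g_0(X)||\Phi(X)-q|\big]\Pr(|Z|>N).$$
Choose $N$ so that $r=pq\delta$. Then (A2) holds.

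At $u=e_1$, (13) gives $|G|\ge(1-\gamma)\varphi(\tau)rN/p$, and $G\to0$ as $\delta\to0$. Taking $a=-G/\varphi(\tau)^2$ in (12) yields
$$\min R_\pm\le r-(1-o(1))(1-\gamma)^2\frac{r^2N^2}{2p^2}.$$

The average $\bar R=(R_++R_-)/2$ is the scaled error of the averaged labeling. That labeling is unchanged when all coordinates but the first change sign, so it has $G=0$ for every $e\perp e_1$. The rank expansion above, (7) and Lemma 2 give
$$\bar R(w)-r\ge(c-Cr^{1/4})\,\theta(w,e_1)^2\ge0$$
for all $w\neq0$ when $\delta$ is small. On one of the two labelings, any rule thus has expected regret at least $(1-o(1))(1-\gamma)^2\frac q{2p}\delta^2N^2$.

For Gaussian $Z$ we have $N^2\sim2\log(1/\delta)$. For Laplace $Z$ we have $\Pr(|Z|>N)=e^{-\sqrt2N}$, so $N^2\sim\frac12\log^2(1/\delta)$. Letting $\gamma\to0$ completes the proof. □

The next theorem shows that the sampling term in Theorem 3 is also necessary.

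**Theorem 5.** *Fix $p\le 1/2$, and let $0\le\delta\le\delta_0$, $d\ge2$ and $T\ge1$. Consider estimators that output a nonzero $w$ from $p$, $m_\pm$ and $T$ unlabeled points. Their minimax expected regret under (A1) and (A2) is*
$$\Theta\big(\delta^2\log^2(e/\delta)+\min\{1,d/T\}\big),$$
*with constants depending only on $p$.*

*Proof.* Theorem 3 and $\mathrm{reg}\le1$ give the upper bound. A 1-moment rule can simulate unlabeled points, so Theorem 4(ii) gives the first term of the lower bound, after decreasing $\delta_0$ if necessary. We prove the second term with $\delta=0$.

Let $X,Z$ be standard normal and $\tau=\Phi^{-1}(q)$. Choose smooth, compactly supported $\psi$ and $\chi$, with $\chi$ odd, such that
$$\mathbb E[Z\chi(Z)]=1,\qquad\mathbb E\psi(X)=\mathbb E[X\psi(X)]=0,\qquad\mathbb E[\psi(X)\mathbb I_{[X>\tau]}]=1.$$
Such a $\psi$ exists because $1$, $s$ and $\mathbb I_{[s>\tau]}$ are linearly independent.

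Fix a small angle $\vartheta$. For each unit vector $e\perp e_1$, put $v=e_1\cos\vartheta-e\sin\vartheta$ and $v'=e_1\sin\vartheta+e\cos\vartheta$. Let $P_e$ have density
$$1+\varphi(\tau)\tan\vartheta\;\psi(v^\top x)\,\chi(v'^\top x)$$
relative to $N(0,I_d)$, and let $Y=\mathbb I_{[v^\top x>\tau]}$.

The perturbation is orthogonal to polynomials of degree at most two, and the logarithm of this relative density has Hessian $O(\vartheta)$. So (A1) holds for $\vartheta\le c$. Moreover $\mathbb EY=p$ and
$$\mathbb E[Yx]=\varphi(\tau)(v+v'\tan\vartheta)=\varphi(\tau)e_1/\cos\vartheta.$$
The class means therefore do not depend on $e$. Lemma 2 gives $\mathrm{reg}(w)\ge c\,\theta(w,v)^2$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives $\mathrm{KL}(P_e\|N(0,I_d))\le C\vartheta^2$.

Let $e$ range over a $\frac12$-separated set of at least $\max\{2,\exp(cd)\}$ unit vectors. The corresponding $v$ are separated by $c\vartheta$. Take $\vartheta^2=c'\min\{1,d/T\}$ with $c'$ small. By Fano's inequality, or Le Cam's two-point bound when $d$ is bounded (Tsybakov, 2009), every test misidentifies $e$ with probability at least $c$. For some $e$, the expected regret is thus at least $c\vartheta^2$. □

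### 4.3. Algorithms That Query the Labels

A statistical query of tolerance $\varepsilon$ names a function of $(x,y)$ with values in $[-1,1]$. It receives the expectation up to an adversarial error of at most $\varepsilon$ (Kearns, 1998). The proof below combines a new hard instance with the hidden-direction method of Diakonikolas et al. (2017) and a correlation bound in the style of Blum et al. (1994).

**Theorem 6.** *Fix $p\le1/2$ and an integer $K\ge1$. There are positive $c_K,\delta_K,d_K$, depending only on $p$ and $K$, such that the following holds for $d\ge d_K$ and $1/d\le\delta\le\delta_K$. Suppose that an algorithm has the inputs of a $K$-moment rule, makes at most $d^K$ adaptive queries of tolerance $d^{-K}$, and outputs $\hat w\neq0$. For some distribution satisfying (A1) and (A2), and some valid answers, $\mathrm{reg}(\hat w)\ge c_K\delta^2$ with probability at least $1/2$.*

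*Proof.* Let $x=(S,g)$, with $S$ uniform on $[0,1]$ and $g\sim N(0,I_{d-1})$ independent. Centering and rescaling $S$ gives (A1) without changing the available rankings. Put $\sigma=2pq\delta$.

*A reference labeling.* Let $\Pr(y=1\mid x)=\pi_0(S)$, where $\pi_0$ equals $1/2$ on $[0,\sigma]\cup[1-\sigma,1]$, equals $0$ on $(\sigma,q]$, and equals $1$ on $(q,1-\sigma)$. Its mean is $p$, and (3) gives $R_0(e_1)\le\sigma/2=pq\delta$.

Group pairs by the gap $r$ between their first coordinates. For $w=(w_1,w')\ne0$,
$$R_0(w)-R_0(e_1)=\int_0^1\Pr\big(w_1r+w'^\top(g-g')<0\big)\,A(r)\,dr,\tag{14}$$
where
$$A(r)=\int_r^1(\pi_0(s)-\pi_0(s-r))\,ds=\int_0^r(\pi_0(1-s)-\pi_0(s))\,ds.$$
The last integrand vanishes for $s\le\sigma$ and lies in $[0,1]$ for $s\le1/2$. Also $A(r)=A(1-r)$. Hence $0\le A(r)\le(r-\sigma)_+$, and $e_1$ minimizes $R_0$.

*Hiding a better direction.* Let $k=6K+4$, let $Z,Z'$ be independent standard normal variables, and put $\Psi(z)=\mathbb E(z-Z')_+^2$. Since $\Psi''=2\Phi$, the function $\Psi$ is not a polynomial on $[-1,1]$. Take its residual after projection onto polynomials of degree less than $k$ in $L^2([-1,1],\varphi)$, extend it by zero, and multiply by a suitable negative constant. This gives $\zeta$ with $|\zeta|\le1$,
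$$\mathbb E[\zeta(Z)Z^j]=0\quad(0\le j<k),\qquad\mathbb E[\zeta(Z)\Psi(Z)]=-\kappa_0<0.$$

For a unit vector $v\in\mathbb R^{d-1}$, let $\pi_v=\pi_0+\frac12\zeta(v^\top g)\mathbb I_{[S\le\sigma]}$. This labeling has the same $p$ and the same class moments of order less than $k$. By (3),
$$R_v(w)=R_0(w)-\tfrac12\mathbb E\big[\zeta(v^\top g)\mathbb I_{[S\le\sigma]}U_w\big].\tag{15}$$
In particular $R_v(e_1)=R_0(e_1)$, so (A2) holds.

Take $w=(1,\alpha\sigma v)$ with $0<\alpha\le1$. Put $Z=v^\top g$ and $W=\alpha(Z-Z')$, so that $U_w=\mathbb E_{Z'}\min\{1,(S+\sigma W)_+\}$. Substitute $S=\sigma r$. Dropping the cap at one costs $O(\sigma^3)$ in (15), because $(s-1)_+\le s^2$. Next,
$$2\int_0^1(r+W)_+\,dr=(1+W)^2-(-1-W)_+^2-W_+^2.$$
The first term is orthogonal to $\zeta(Z)$, and the second is at most $W^4$ in modulus. The expectation in (15) is therefore $\frac{\sigma^2}2(\kappa_0\alpha^2+O(\alpha^4))+O(\sigma^3)$. By (14),
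$$R_0(w)-R_0(e_1)\le\tfrac{\sigma^2}2\mathbb E(-1-W)_+^2=O(\sigma^2\alpha^4).$$
Choosing first $\alpha$ and then $\delta_K$ small gives, for some $c_1>0$,
$$\min R_v\le\min R_0-2c_1\sigma^2.\tag{16}$$

*The queries miss the direction.* Let $v,v'$ be independent and uniform on the sphere, and put $\zeta_v=\zeta(v^\top g)$. Hermite expansion gives $|\mathbb E_g[\zeta_v\zeta_{v'}]|\le|v^\top v'|^k$. For a function $F$ with $|F|\le1$, put $a_v=\mathbb E_g[\zeta_vF(g)]$. Two applications of Cauchy–Schwarz give
$$\mathbb E_va_v^2\le\big\|\mathbb E_v[a_v\zeta_v]\big\|_{L^2(g)}\le(\mathbb E_va_v^2)^{1/2}\big(\mathbb E|v^\top v'|^{2k}\big)^{1/4}.$$
Hence $\mathbb E_va_v^2=O(d^{-k/2})=O(d^{-3K-2})$.

Run the algorithm with exact answers from $\pi_0$. Its queries and output are then independent of $v$. Passing from $\pi_0$ to $\pi_v$ changes each query expectation, and the scaled error of $\hat w$, by a quantity of the form $a_v$. By Markov's inequality and $\sigma\ge c/d$, with probability $1-O(1/d)$ all the answers are valid for $\pi_v$ and $|R_v(\hat w)-R_0(\hat w)|\le c_1\sigma^2$.

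On this event, (16) gives $R_v(\hat w)-\min R_v\ge c_1\sigma^2$. Fix a $v$ for which the event has probability at least $1/2$, and answer queries as for $\pi_0$ whenever that is valid. □

## 5. Conclusion

Under isotropic log-concave features, a fixed class proportion and a small optimal error $\delta$, the class means that SPAM takes as input already give AUC error $\delta+O(\delta^2\log^2(1/\delta))$ when combined with unlabeled data. The square loss can miss this by a constant, whereas program (2) reaches it at the optimal sampling rate with $O(d)$ cost per step. Class moments of any fixed order do not improve the worst-case order. Polynomially many statistical queries on the labels can improve at most the logarithms in high dimension.

Two questions remain. First, the lower bounds concern linear outputs, and it would be useful to know what a nonlinear scorer can gain from the same moments. Second, we have not tracked how the constants and the range $\delta\le\delta_0$ depend on $p$. The factor $q/p$ in Theorem 4 shows that some dependence is unavoidable, and the regime in which positives are rarer than $\delta$ is not covered.
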